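\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\agg}{\mathfrak{A}}
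\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\pcm}{pcm}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\sg}{sg}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Proximal Comixtures Are the Only Consistent\\
Aggregations of Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The standard composite average and the proximal comixture are two
ways of merging convex losses and linear operators into one
objective function. We prove that there is no other, provided that
the aggregation reproduces a repeated loss, does not depend on how
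the terms are grouped, increases with the losses, and is exact at
points that minimize all of them. If the losses may encode
constraints, only the proximal comixture remains. The main step
concerns a single commutative and bisymmetric operation on the
proper lower semicontinuous convex functions of a Banach space. If
it lies between the epigraphical and the arithmetic average, then
the space has an equivalent Hilbertian norm and the operation is
the proximal average for that norm. By a different argument, we
obtain a parallel characterization of resolvent averages and
resolvent comixtures of maximally monotone operators.
\end{abstract}

\noindent\textbf{Keywords.}
Bisymmetry, convex minimization, monotone operator, proximal
average, proximal comixture, resolvent average.

\section{Introduction}

A variational method in image recovery or data analysis starts from
a list of requirements on the unknown $x$. Each one asks that a
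convex loss $g_k$ be small at a linear transform $L_kx$. The
requirements usually conflict, so they have to be merged into a
single objective, and the way this is done is part of the model.
This paper determines all the ways in which it can be done
consistently. We work in the setting of Combettes and Cornejo
\cite{Comb24}; the notation is explained in Section~\ref{sec:2}.

\begin{assumption}
\label{a:1}
$\mathfrak H$ is a nonempty set of nonzero real Hilbert spaces. The
symbol $\CC$ stands for one of three classes, the same for every
$\HH\in\mathfrak H$: either $\CC(\HH)=\Gamma_0(\HH)$, or $\CC(\HH)$
consists of the real-valued functions in $\Gamma_0(\HH)$, or it
consists of the Lipschitzian ones. A \emph{family over}
$\HH\in\mathfrak H$ is a nonempty finite unordered list
$(\alpha_k,g_k,L_k)_{1\leq k\leq p}$ in which $\alpha_k\in\RPP$,
$\GG_k\in\mathfrak H$, $g_k\in\CC(\GG_k)$, $L_k\colon\HH\to\GG_k$
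is linear, bounded, and nonzero, and
$\sum_k\alpha_k\|L_k\|^2\leq1$.
\end{assumption}

The classical objective is the standard composite average
$\cav(\alpha_k,g_k,L_k)_k=\sum_k\alpha_kg_k\circ L_k$. In
\cite{Comb24}, it is proposed to replace it with the \emph{proximal
comixture} with parameter $\gamma\in\RPP$,
\begin{equation}
\label{e:pcm}
\pcm_\gamma(\alpha_k,g_k,L_k)_k=
\bigg(\Big(\sum_{k=1}^p\alpha_k
\big(g_k^*+\gamma\qq_{\GG_k}\big)^*\circ L_k\Big)^*
-\gamma\qq_\HH\bigg)^*,
\end{equation}
an operation that comes from \cite{Comb23} and is analyzed in
\cite{Comb24b}. We set $\pcm_0=\cav$. The function \eqref{e:pcm} is
proper even when the $g_k$ describe incompatible constraints, and
its proximity operator is explicit
\cite[Proposition~3.3(ii)]{Comb24}:
\begin{equation}
\label{e:prox}
\prox_{\gamma\pcm_\gamma(\alpha_k,g_k,L_k)_k}=\Id-\sum_{k=1}^p
\alpha_kL_k^*\circ(\Id-\prox_{\gamma g_k})\circ L_k.
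\end{equation}
Since \eqref{e:pcm} is built to produce \eqref{e:prox}, one may
suspect that it is only a convenient choice among many equally
reasonable ones. To decide this, we list requirements that make no
reference to computation.

\begin{definition}
\label{d:1}
An \emph{aggregation rule} $\agg$ assigns a function in $\CC(\HH)$
to every family over every $\HH\in\mathfrak H$. It is
\emph{consistent} if the following hold:
\begin{enumerate}[label={[A\arabic*]}]
\item
\label{A1}
\emph{Repetition.} If $\sum_k\alpha_k=1$, then
$\agg(\alpha_k,g,\Id)_k=g$.
\item
\label{A2}
\emph{Grouping.} If $g_k=\agg(\beta_{kj},h_{kj},M_{kj})_j$ for
every $k$ and no $M_{kj}\circ L_k$ is zero, then
$\agg(\alpha_k,g_k,L_k)_k=
\agg(\alpha_k\beta_{kj},h_{kj},M_{kj}\circ L_k)_{k,j}$.
\item
\label{A3}
\emph{Order.} If $g_k\leq h_k$ for every $k$, then
$\agg(\alpha_k,g_k,L_k)_k\leq\agg(\alpha_k,h_k,L_k)_k$.
\item
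\label{A4}
\emph{Exactness.} If $L_kx\in\Argmin g_k$ for every $k$, then the
value of $\agg(\alpha_k,g_k,L_k)_k$ at $x$ is
$\sum_k\alpha_k\min g_k$.
\end{enumerate}
\end{definition}

Property \ref{A2} says that a model assembled in stages is the same
as the model assembled at once. Properties \ref{A3} and \ref{A4}
imply that a point which meets all the requirements minimizes the
aggregate, in line with the relaxation viewpoint of \cite{Comb24}.

\begin{problem}
\label{prob:1}
Under Assumption~\ref{a:1}, find all the consistent aggregation
rules.
\end{problem}

Our results, and their place in the literature, are as follows.
\begin{itemize}
\item
Theorem~\ref{t:main} solves Problem~\ref{prob:1}. For real-valued
or Lipschitzian losses, the consistent rules are the $\pcm_\gamma$
with $\gamma\geq0$. For $\CC=\Gamma_0$, they are the $\pcm_\gamma$
with $\gamma>0$. The two models compared in \cite{Comb24} are
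therefore the only ones, and every consistent rule other than the
standard one has the explicit proximity operator \eqref{e:prox}. No
continuity, invariance, or duality property is assumed.
\item
The quadratic kernel in \eqref{e:pcm} is not inherited from the
Hilbertian setting. Theorem~\ref{t:banach} starts from one binary
operation on $\Gamma_0(\XX)$, where $\XX$ is a Banach space, and
from axioms in which no norm appears. It produces a scalar product
for which the operation is the proximal average. In particular, no
such operation exists on an infinite-dimensional $L^r$ space with
$r\neq2$.
\item
Monotone operators have neither values and infima to compare nor a
natural order, and the preceding arguments do not apply to them.
Theorem~\ref{t:op} shows that bisymmetry and a passivity condition
nevertheless force a mean of maximally monotone operators to be an
average of resolvents, taken with respect to a linear kernel that
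need not be symmetric. A characterization of resolvent comixtures
follows in Corollary~\ref{c:op}.
\item
The proximal average goes back to \cite{More65,Baus04}, and its
theory is developed in \cite{Baus08}. Its relatives include the
kernel average \cite{Baus09}, the Bregman proximal average
\cite{Wang22}, which need not preserve convexity, and the resolvent
average \cite{Bart16}. These works, like
\cite{Comb23,Comb24,Comb24b}, derive properties from a formula. We
know of no earlier result in the converse direction. Our models for
such a result are the characterizations of means of real numbers by
Kolmogorov \cite{Kolm30}, Nagumo \cite{Nagu30}, and Acz\'el
\cite{Acze48}, from which we take the grouping and bisymmetry
axioms, and the axiomatic treatments of operator means
\cite{Kubo80}, of the Legendre transform \cite{Arts09}, and of
additions of convex sets \cite{Gard13}. Means of real numbers
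depend on an arbitrary monotone generating function. For convex
functions, we shall see that only a quadratic form is left to
choose.
\end{itemize}

Section~\ref{sec:2} collects notation and preliminary facts. Means
of two convex functions are classified in Section~\ref{sec:3}, and
Problem~\ref{prob:1} is solved in Section~\ref{sec:4}. Monotone
operators are the subject of Section~\ref{sec:5}.

\section{Notation and background}
\label{sec:2}

We refer to \cite{Livre1} for convex analysis and monotone
operators. Throughout, $\XX$ is a nonzero real Banach space with
dual $\XX^*$. A Hilbert space $\HH$ is identified with its dual,
and $\qq_\HH=\|\cdot\|^2/2$. The proper lower semicontinuous convex
functions on $\XX$ form the set $\Gamma_0(\XX)$, and $\iota_C$ is
the indicator function of a set $C$. The conjugate of a function on
$\XX^*$ is always taken on $\XX$. By the Fenchel--Moreau theorem,
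conjugation is then an order-reversing bijection between
$\Gamma_0(\XX)$ and the proper weak$^*$ lower semicontinuous convex
functions on $\XX^*$. For $u\in\XX^*$, we set
$\ell_u=\pair{\cdot}{u}$. An \emph{affine function} with
\emph{slope} $u$ is a function $\ell=\ell_u+r$, where $r\in\RR$;
note that $\ell^*(u)=-r$.

An operation $\odot$ on a set is \emph{bisymmetric} if
\begin{equation}
\label{e:bis}
(f_1\odot f_2)\odot(f_3\odot f_4)=(f_1\odot f_3)\odot(f_2\odot f_4)
\end{equation}
holds identically. If it is also commutative, this expression is
invariant under all permutations of its four arguments.

A \emph{quadratic kernel} is a weak$^*$ lower semicontinuous
function $q\colon\XX^*\to\RP$ of the form $u\mapsto b(u,u)$, where
$b$ is bilinear, symmetric, and bounded. We set
\begin{equation}
\label{e:env}
(\forall f\in\Gamma_0(\XX))\quad\env_qf=(f^*+q)^*.
\end{equation}
In a Hilbert space, $\env_{\gamma\qq_\HH}f$ is the Moreau envelope
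of $f$ with parameter $\gamma\in\RPP$.

\begin{lemma}
\label{l:env}
Let $q$ be a quadratic kernel and let $f\in\Gamma_0(\XX)$. Then the
following hold:
\begin{enumerate}
\item
\label{l:envi}
$\env_qf\in\Gamma_0(\XX)$ and $(\env_qf)^*=f^*+q$. The map $\env_q$
is injective and preserves order.
\item
\label{l:envii}
$\env_q\ell=\ell-q(u)$ if $\ell$ is affine with slope $u$, and
$\env_qf=\sup\{\env_q\ell\mid\ell\text{ affine},\ \ell\leq f\}$.
\item
\label{l:enviii}
$\env_{sq}f\to\env_qf$ pointwise as $s\uparrow1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:envi}--\ref{l:envii}: These follow from \eqref{e:env} and
the Fenchel--Moreau theorem.

\ref{l:enviii}: Fix $x\in\XX$ and set $\lambda=\pair{x}{\cdot}-f^*$.
The function $\theta\colon s\mapsto(\env_{sq}f)(x)=\sup(\lambda-sq)$
is convex and nonincreasing, so we may assume that
$\theta(1)<+\infty$. Fix $u_0\in\dom f^*$. Since $\lambda$ is
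concave, every $u\in\XX^*$ satisfies
\[
\lambda(u)+3\lambda(u_0)\leq4\theta(1)+\tfrac14q(u+3u_0)
\leq4\theta(1)+\tfrac12q(u)+\tfrac92q(u_0).
\]
Hence $\theta(1/2)<+\infty$. It remains to note that
$\theta(1)\leq\theta(s)\leq(2-2s)\theta(1/2)+(2s-1)\theta(1)$ for
$s\in[1/2,1]$.
\end{proof}

\begin{lemma}
\label{l:const}
A real-valued function $\varphi$ on a vector space which is
midpoint convex and bounded above is constant.
\end{lemma}
\begin{proof}
For all $x$ and $d$, the sequence $(\varphi(x+nd))_{n\in\mathbb Z}$
has nondecreasing increments and is bounded above. Its increments
are therefore zero.
\end{proof}

\begin{lemma}[{\cite[Propositions~3.3, 3.5, and 3.7(i)]{Comb24}}]
\label{l:pcm}
Let $(\alpha_k,g_k,L_k)_k$ be a family over $\HH$, let
$\gamma\in\RPP$, and set $h=\pcm_\gamma(\alpha_k,g_k,L_k)_k$. Then
$h\in\CC(\HH)$ and
\begin{equation}
\label{e:known}
\sum_k\alpha_k\big(\env_{\gamma\qq_{\GG_k}}g_k\big)\circ L_k
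=\env_{\gamma\qq_\HH}h\leq h\leq\sum_k\alpha_kg_k\circ L_k.
\end{equation}
\end{lemma}

\section{Means of convex functions}
\label{sec:3}

Up to and including Theorem~\ref{t:mean}, we make the following
assumption.

\begin{assumption}
\label{a:2}
$\DD\subset\Gamma_0(\XX)$ contains every Lipschitzian convex
function from $\XX$ to $\RR$, and $\odot\colon\DD\times\DD\to\DD$
is commutative and bisymmetric. For all $f$ and $g$ in $\DD$,
\begin{equation}
\label{e:sand}
f\odot g\leq\frac{f+g}{2}\quad\text{and}\quad
(f\odot g)^*\leq\frac{f^*+g^*}{2}.
\end{equation}
\end{assumption}

Condition \eqref{e:sand} places $f\odot g$ between the epigraphical
average $((f^*+g^*)/2)^*$ and the arithmetic average, and it
implies that $f\odot f=f$. The operation is not assumed to preserve
order. We compute it first on two affine functions, then when one
argument is affine, and then in general.

\begin{proposition}
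\label{p:1}
There exists a symmetric function $V\colon\XX^*\times\XX^*\to\RP$,
vanishing on the diagonal, for which the following hold, with
$W(u,d)=V(u-d,u+d)$:
\begin{enumerate}
\item
\label{p:1i}
$\ell\odot\ell'=(\ell+\ell')/2-V(u,u')$ whenever $\ell$ and $\ell'$
are affine with slopes $u$ and $u'$.
\item
\label{p:1ii}
$V(u_1,u_2)+V(u_3,u_4)+2V\big(\frac{u_1+u_2}2,\frac{u_3+u_4}2\big)$
is unchanged when $u_2$ and $u_3$ are swapped.
\item
\label{p:1iii}
For all $u$ and $d$ in $\XX^*$,
$\sum_{j=0}^{2^n}W(u+j2^{-n}d,2^{-n}d)\to0$ as $n\to+\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: The function $\ell\odot\ell'-(\ell+\ell')/2$ is convex
and nonpositive, hence equal to a constant $-\nu(\ell,\ell')$. By
the second inequality in \eqref{e:sand}, $\nu(\ell,\ell')=0$ if
$u=u'$. Thus, applying \eqref{e:bis} to
$(\ell+r,\ell'+s,\ell-r,\ell'-s)$ gives
\[
\nu(\ell+r,\ell'+s)+\nu(\ell-r,\ell'-s)=2\nu(\ell,\ell').
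\]
Since $\nu\geq0$, Lemma~\ref{l:const} shows that $\nu(\ell,\ell')$
depends only on the slopes.

\ref{p:1ii}: Apply \eqref{e:bis} to four linear functions.

\ref{p:1iii}: By \ref{p:1ii} with $(v-2e,v,v+2e,v)$,
\[
W(v,2e)=W(v-e,e)+2W(v,e)+W(v+e,e).
\]
Denote the sum by $S_n$ and expand each of its terms in this way.
Every term of $S_{n+1}$ then occurs with total coefficient $2$, and
the two remaining terms are nonnegative. Hence $S_{n+1}\leq S_n/2$.
\end{proof}

When $\ell$ is affine, the bounds \eqref{e:sand} determine
$(\ell\odot g)^*$ at one point, namely the slope of $\ell$. The
next proof uses bisymmetry to carry this information to every other
point in small steps. The accumulated error is the sum in
Proposition~\ref{p:1}\ref{p:1iii}.

\begin{proposition}
\label{p:2}
Let $g\in\DD$, let $v\in\XX^*$, and let $\ell$ be affine with slope
$a$. Then
\begin{equation}
\label{e:exact}
(\ell\odot g)^*\Big(\frac{a+v}2\Big)
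=\frac{\ell^*(a)+g^*(v)}2+V(a,v).
\end{equation}
\end{proposition}
\begin{proof}
For all data as in the statement,
\begin{equation}
\label{e:low}
2(\ell\odot g)^*\Big(\frac{a+v}2\Big)\geq\ell^*(a)+g^*(v),
\quad\text{with equality if }a=v.
\end{equation}
Indeed, the inequality is the conjugate of the first bound in
\eqref{e:sand}, and the equality case comes from the second. Now
fix $g$ and $v$, and set
\[
D(\ell)=(\ell\odot g)^*\Big(\frac{a+v}2\Big)-\frac{\ell^*(a)}2
-V(a,v)\in\left]-\infty,+\infty\right].
\]
If $a=v$, then $D(\ell)=g^*(v)/2$. It is thus enough to show that
$D$ is constant.

Let $\ell$ and $\ell'$ be affine with slopes $a$ and $a'$. Set
$m=(a+v)/2$, $m'=(a'+v)/2$, $b=v+a'-a$, and
$\rho=(\ell^*(a)+(\ell')^*(a'))/2$. Then $\ell_b\odot\ell$ has slope
$m'$ and $\ell_b\odot\ell'$ has slope $2m'-m$. Consider
\[
F=(\ell_b\odot\ell)\odot(\ell'\odot g)
=(\ell_b\odot\ell')\odot(\ell\odot g).
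\]
We apply the equality case of \eqref{e:low} to the first expression
and the inequality to the second:
\begin{align*}
2F^*(m')&=(\ell_b\odot\ell)^*(m')+(\ell'\odot g)^*(m')
=\rho+V(b,a)+V(a',v)+D(\ell'),\\
2F^*(m')&\geq(\ell_b\odot\ell')^*(2m'-m)+(\ell\odot g)^*(m)
=\rho+V(b,a')+V(a,v)+D(\ell).
\end{align*}
Proposition~\ref{p:1}\ref{p:1ii} with $(b,a,a',v)$ reads
$V(b,a)+V(a',v)=V(b,a')+V(a,v)+2W(m',m'-m)$. Therefore
\[
D(\ell)\leq D(\ell')+2W(m',m'-m).
\]
Join $\ell$ to $\ell'$ by a chain of $2^n+1$ affine functions with
equally spaced slopes, and use this inequality on each link. With
$d=m'-m$, we obtain
\[
D(\ell)\leq D(\ell')+2\sum_{j=1}^{2^n}W(m+j2^{-n}d,2^{-n}d).
\]
By Proposition~\ref{p:1}\ref{p:1iii}, $D(\ell)\leq D(\ell')$.
Exchanging $\ell$ and $\ell'$ gives equality.
\end{proof}

\begin{proposition}
\label{p:3}
The following hold:
\begin{enumerate}
\item
\label{p:3i}
$(f\odot g)^*\big(\frac{u+v}2\big)\leq\frac12f^*(u)+\frac12g^*(v)
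+V(u,v)$ for all $f,g\in\DD$ and $u,v\in\XX^*$.
\item
\label{p:3ii}
For every $a\in\XX^*$, $V(a,\cdot)$ is convex, weak$^*$ lower
semicontinuous, and continuous.
\item
\label{p:3iii}
There exists a quadratic kernel $q$ such that
$V(u,v)=\frac12q(u)+\frac12q(v)-q\big(\frac{u+v}2\big)$ for all
$u,v\in\XX^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:3i}: Set $m=(u+v)/2$ and
\begin{equation}
\label{e:F}
F=(\ell_v\odot f)\odot(\ell_u\odot g)
=(\ell_v\odot\ell_u)\odot(f\odot g).
\end{equation}
The second expression and \eqref{e:exact} give
\begin{equation}
\label{e:Fm}
2F^*(m)=V(u,v)+(f\odot g)^*(m).
\end{equation}
The first one, \eqref{e:sand}, and \eqref{e:exact} give
$2F^*(m)\leq\frac12f^*(u)+\frac12g^*(v)+2V(u,v)$.

\ref{p:3ii}: Take $g=\rho\|\cdot\|$ in \eqref{e:exact}, with
$\rho\in\RPP$. This shows that $V(a,\cdot)+\iota_B$ is convex and
weak$^*$ lower semicontinuous for every closed ball $B$ centered at
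$0$. Hence $V(a,\cdot)$ is convex, and its lower level sets are
weak$^*$ closed by the Krein--\v{S}mulian theorem. A real-valued
lower semicontinuous convex function on a Banach space is
continuous.

\ref{p:3iii}: We show that $W(\cdot,e)$ is constant for every
$e\in\XX^*$. First, Proposition~\ref{p:1}\ref{p:1ii} with
$(2u,-2e,2u,2e)$ and \ref{p:3ii} yield
\[
W(0,2e)-2W(u,e)=V(2u,-2e)+V(2u,2e)-2V(2u,0)\geq0,
\]
so $W(\cdot,e)$ is bounded above. Next, fix $u$, $v$, and $d\neq0$
in $\XX^*$. Let $\sigma$ and $\tau$ be subgradients at $0$ of the
convex functions $t\mapsto V(v,u+td)$ and $t\mapsto V(u,v+td)$, and
define two Lipschitzian convex functions by
\[
f=\max_{|t|\leq1}(\ell_{u+td}+2\sigma t)\quad\text{and}\quad
g=\max_{|t|\leq1}(\ell_{v+td}+2\tau t).
\]
Then $f^*(u+td)=-2\sigma t$ if $|t|\leq1$, and $f^*=+\infty$ off
this segment. By \eqref{e:exact} and the choice of $\sigma$,
$(\ell_v\odot f)^*\geq V(u,v)$ on $\XX^*$, that is,
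$(\ell_v\odot f)(0)\leq-V(u,v)$. Likewise,
$(\ell_u\odot g)(0)\leq-V(u,v)$. By \eqref{e:sand}, the function in
\eqref{e:F} therefore satisfies $F^*(m)\geq-F(0)\geq V(u,v)$. Using
\eqref{e:Fm}, the convexity of $(f\odot g)^*$, and \ref{p:3i}, we
get
\begin{align*}
2V(u,v)\leq2(f\odot g)^*(m)
&\leq(f\odot g)^*(m-d)+(f\odot g)^*(m+d)\\
&\leq V(u-d,v-d)+V(u+d,v+d).
\end{align*}
Thus $W(\cdot,e)$ is midpoint convex and, by Lemma~\ref{l:const},
equal to a constant $q(e)$. In other words, $V(u,v)=q((u-v)/2)$.
Proposition~\ref{p:1}\ref{p:1ii} with $(u+v,-u-v,u-v,v-u)$ now
becomes the parallelogram law $q(u+v)+q(u-v)=2q(u)+2q(v)$. By
\ref{p:3ii}, $q=V(0,2\,\cdot)$ is continuous and weak$^*$ lower
semicontinuous. The polarization argument of Jordan and von Neumann
\cite{Jord35} shows that $q$ is a quadratic kernel, and the formula
follows.
\end{proof}

\begin{theorem}
\label{t:mean}
Define $T\colon\DD\to\DD\colon f\mapsto0\odot f$. There exists a
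quadratic kernel $q$ such that, for all $f$ and $g$ in $\DD$, the
following hold:
\begin{enumerate}
\item
\label{t:meani}
$2^nT^nf\to\env_qf$ pointwise as $n\to+\infty$.
\item
\label{t:meanii}
$\env_q(f\odot g)=\frac12\env_qf+\frac12\env_qg$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q$ be as in Proposition~\ref{p:3}\ref{p:3iii}.

\ref{t:meani}: By \eqref{e:exact},
$((Tf)^*+q)(v/2)=(f^*+q)(v)/2$ for every $v\in\XX^*$. Iterating and
setting $t=2^{-n}$, we find $(T^nf)^*(tv)=t(f^*+(1-t)q)(v)$. Hence
$T^nf=t\env_{(1-t)q}f$, and Lemma~\ref{l:env}\ref{l:enviii}
applies.

\ref{t:meanii}: Since $0\odot0=0$, \eqref{e:bis} gives
$T(f\odot g)=Tf\odot Tg$. Thus
$T^n(f\odot g)\leq(T^nf+T^ng)/2$, and \ref{t:meani} yields the
inequality $\leq$. On the other hand, by Proposition~\ref{p:3},
\[
(\forall u\in\XX^*)(\forall v\in\XX^*)\quad
\big((f\odot g)^*+q\big)\Big(\frac{u+v}2\Big)
\leq\frac{(f^*+q)(u)+(g^*+q)(v)}2.
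\]
Subtracting both sides from $\pair{x}{(u+v)/2}$ and taking the
supremum over $u$ and $v$ gives the inequality $\geq$ at every
$x\in\XX$.
\end{proof}

Since $\env_q$ is injective, $q$ determines $\odot$. The arithmetic
average corresponds to $q=0$. If every pair of constraints must
have a proper mean, then $q$ cannot degenerate.

\begin{theorem}
\label{t:banach}
Let $\odot\colon\Gamma_0(\XX)\times\Gamma_0(\XX)\to\Gamma_0(\XX)$.
Then the following are equivalent:
\begin{enumerate}
\item
\label{t:bi}
$\odot$ is commutative and bisymmetric, and it satisfies
\eqref{e:sand}.
\item
\label{t:bii}
$\XX$ has an equivalent Hilbertian norm $|\cdot|$ for which $\odot$
is the proximal average, i.e.,
\[
(f\odot g)(x)=\inf_{y+z=2x}
\Big(\tfrac12f(y)+\tfrac12g(z)+\tfrac18|y-z|^2\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proximal average of two functions in $\Gamma_0$ lies in
$\Gamma_0$, satisfies \eqref{e:sand}, and has as its Moreau
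envelope with parameter $1$ the average of theirs
\cite[Corollary~5.2 and Theorems~5.4 and 6.2(i)]{Baus08}.

\ref{t:bii}$\Rightarrow$\ref{t:bi}: This follows from these facts
and Lemma~\ref{l:env}\ref{l:envi}.

\ref{t:bi}$\Rightarrow$\ref{t:bii}: Take $q$ from
Theorem~\ref{t:mean} and let $a\in\XX$. The function
\[
\env_q\big(\iota_{\{a\}}\odot\iota_{\{-a\}}\big)
=\tfrac12q^*(\cdot-a)+\tfrac12q^*(\cdot+a)
\]
is proper, and it is bounded below by $q^*(a)$ because $q^*$ is
even and convex. Hence $q^*$ is real-valued, and therefore
continuous. As it is homogeneous of degree $2$, we have
$q^*\leq\mu\|\cdot\|^2$ for some $\mu\in\RPP$, and thus
$q\geq\|\cdot\|^2/(4\mu)$. So $\sqrt{2q}$ is an equivalent
Hilbertian norm on $\XX^*$, the space $\XX$ is reflexive, and the
dual norm $|\cdot|$ is an equivalent Hilbertian norm on $\XX$. For
this norm, $\env_q$ is the Moreau envelope with parameter $1$. We
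conclude by Theorem~\ref{t:mean}\ref{t:meanii} and the injectivity
of $\env_q$.
\end{proof}

\section{Characterization of proximal comixtures}
\label{sec:4}

We can now solve Problem~\ref{prob:1}.

\begin{theorem}
\label{t:main}
Under Assumption~\ref{a:1}, let $\agg$ be an aggregation rule. Then
the following are equivalent:
\begin{enumerate}
\item
\label{t:mi}
$\agg$ is consistent.
\item
\label{t:mii}
$\agg=\pcm_\gamma$ for some $\gamma\in\RP$, with $\gamma>0$ if
$\CC=\Gamma_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:mii}$\Rightarrow$\ref{t:mi}: This is clear if $\gamma=0$.
If $\gamma>0$, the identity in \eqref{e:known} and the injectivity
of the envelope give \ref{A1} and \ref{A2}. Property \ref{A3} is
read off \eqref{e:pcm}. The inequalities in \eqref{e:known} give
\ref{A4}, since a function and its Moreau envelope agree at a
minimizer.

\ref{t:mi}$\Rightarrow$\ref{t:mii}: \emph{Step 1: An upper bound.}
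Let $x$ be a point at which all the $g_k(L_kx)$ are finite. Then
$h_k=\max\{g_k,g_k(L_kx)\}$ lies in $\CC(\GG_k)$, majorizes $g_k$,
and is minimal at $L_kx$. So \ref{A3} and \ref{A4} imply that
\begin{equation}
\label{e:up}
\agg(\alpha_k,g_k,L_k)_k\leq\sum_k\alpha_kg_k\circ L_k.
\end{equation}

\emph{Step 2: The mean on one space.} For $f$ and $g$ in
$\CC(\HH)$, let $f\odot g$ be the aggregate of $(1/2,f,\Id)$ and
$(1/2,g,\Id)$. This operation is commutative. It is idempotent by
\ref{A1} and bisymmetric by \ref{A2}, and \eqref{e:up} gives the
first inequality in \eqref{e:sand}. By \ref{A4}, it is the
arithmetic average on constant functions.

Fix $u\in\HH$. By \eqref{e:up} and Lemma~\ref{l:const}, there
exists $\nu\colon\RR\to\RP$ such that
$(2\ell_u)\odot(2r)=\ell_u+r-\nu(r)$ for every $r\in\RR$. Applying
\eqref{e:bis} to $(2\ell_u,2r,2\ell_u,2s)$ yields
\[
\big(\ell_u+r-\nu(r)\big)\odot\big(\ell_u+s-\nu(s)\big)
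=\ell_u+\frac{r+s}2-\nu\Big(\frac{r+s}2\Big).
\]
In view of \eqref{e:up}, $-\nu$ is midpoint convex, hence constant.
Consequently, $(\ell_u+r)\odot(\ell_u+s)=\ell_u+(r+s)/2$ for all
$r$ and $s$. If $u\in\dom f^*\cap\dom g^*$, then \ref{A3} gives
\[
f\odot g\geq\big(\ell_u-f^*(u)\big)\odot\big(\ell_u-g^*(u)\big)
=\ell_u-\frac{f^*(u)+g^*(u)}2,
\]
which is the second inequality in \eqref{e:sand}.
Theorem~\ref{t:mean} thus provides a quadratic kernel $q_\HH$ on
every $\HH\in\mathfrak H$. We write $E$ for the associated
envelope, whatever the space.

\emph{Step 3: General families.} Fix $(\alpha_k,L_k)_k$ and, for
$\boldsymbol g=(g_k)_k$, set
$\Phi(\boldsymbol g)=\agg(\alpha_k,g_k,L_k)_k$. Let $\odot$ and $T$
act on such tuples componentwise. Then
\begin{equation}
\label{e:hom}
\Phi(\boldsymbol f\odot\boldsymbol g)
=\Phi(\boldsymbol f)\odot\Phi(\boldsymbol g)
\end{equation}
since, by \ref{A2}, both sides are the aggregate of the $2p$ terms
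$(\alpha_k/2,f_k,L_k)$ and $(\alpha_k/2,g_k,L_k)$. Moreover,
$\Phi(\boldsymbol0)=0$ by \ref{A4}. Hence
$T^n\Phi(\boldsymbol g)=\Phi(T^n\boldsymbol g)\leq
\sum_k\alpha_k(T^ng_k)\circ L_k$, and
Theorem~\ref{t:mean}\ref{t:meani} gives the inequality $\leq$ in
\begin{equation}
\label{e:lin}
E\Phi(\boldsymbol g)=\sum_k\alpha_k(Eg_k)\circ L_k.
\end{equation}
Suppose that the $g_k$ are affine. By
Lemma~\ref{l:env}\ref{l:envii}, there are affine functions $f_k$
such that $Ef_k=-Eg_k$. By Theorem~\ref{t:mean}\ref{t:meanii},
$f_k\odot g_k=0$, and \eqref{e:hom} then yields
$E\Phi(\boldsymbol f)+E\Phi(\boldsymbol g)=0$. The upper bounds
just found for these two functions also add up to $0$, so
\eqref{e:lin} holds for affine functions. For an arbitrary
$\boldsymbol g$, the inequality $\geq$ now follows from \ref{A3}
and Lemma~\ref{l:env}\ref{l:envi}--\ref{l:envii} by taking the
supremum over the affine minorants of the $g_k$.

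\emph{Step 4: The kernels.} Let $\HH$ and $\GG$ be in $\mathfrak H$,
let $u\in\HH$ and $v\in\GG$ be unit vectors, and set
$L=\pair{\cdot}{u}v$. By \eqref{e:lin},
$E\agg(1,\ell_v,L)=\ell_u-q_\GG(v)$, whence
$\agg(1,\ell_v,L)=\ell_u-q_\GG(v)+q_\HH(u)$. So \eqref{e:up} forces
$q_\HH(u)\leq q_\GG(v)$. By symmetry, all the kernels take one and
the same value $\gamma/2\geq0$ on unit vectors, that is,
$q_\HH=\gamma\qq_\HH$ for every $\HH\in\mathfrak H$. If $\gamma=0$,
then \eqref{e:lin} says that $\agg=\cav$. This is impossible when
$\CC=\Gamma_0$, because $\iota_{\{u\}}+\iota_{\{-u\}}$ is not
proper. If $\gamma>0$, we conjugate \eqref{e:lin}, subtract
$\gamma\qq_\HH$, and conjugate again to obtain \eqref{e:pcm}.
\end{proof}

\begin{remark}
Let $\CC=\Gamma_0$. None of \ref{A2}, \ref{A3}, and \ref{A4} can be
omitted.
\begin{enumerate}
\item
Using $\pcm_{1/p}$ on families of $p$ terms gives a rule with all
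the properties except \ref{A2}.
\item
Set $\Theta g=g$ if $\Argmin g\neq\varnothing$, and $\Theta g=g+1$
otherwise. The rule $\Theta^{-1}\pcm_1(\alpha_k,\Theta g_k,L_k)_k$
satisfies \ref{A1}, \ref{A2}, and \ref{A4}. It is not a proximal
comixture since, for $u\neq0$, it gives
$0\odot\ell_u=\ell_u/2-\|u\|^2/8-1/2$.
\item
The proximal mixture $(\pcm_1(\alpha_k,g_k^*,L_k)_k)^*$ of
\cite{Comb23} satisfies \ref{A1}--\ref{A3}. It maps the single term
$(1/2,0,\Id)$ to $\qq_\HH$, which violates \ref{A4}.
\end{enumerate}
\end{remark}

\begin{remark}
The set $\mathfrak H$ may consist of a single space, and \ref{A2}
has been used only through \eqref{e:hom}. On the other hand, the
proof needs losses with arbitrary slopes. It says nothing about
rules defined only on a narrower class, such as the functions with
a prescribed Lipschitz constant.
\end{remark}

\section{Means of monotone operators}
\label{sec:5}

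Set $\ZZ=\XX\times\XX^*$ and $c\colon\ZZ\to\RR\colon
(x,u)\mapsto\pair{x}{u}$. Operators are identified with their
graphs. Thus $A\subset\ZZ$ is monotone if $c(a-a')\geq0$ for all
$a$ and $a'$ in $A$, and it is maximally so if, in addition, it
contains every $z$ such that $c(z-a)\geq0$ for all $a\in A$. The
maximally monotone operators form the set $\MM(\XX)$. It contains
$O=\XX\times\{0\}$ and every $N_x=\{x\}\times\XX^*$, and it is
stable under the translations $A\mapsto z+A$ and the reflections
$A\mapsto2z-A$ of $\ZZ$. To distinguish it from the sum of two
operators, we write the Minkowski sum of two graphs as
$A\boxplus B$.

\begin{assumption}
\label{a:3}
$\odot\colon\MM(\XX)\times\MM(\XX)\to\MM(\XX)$ is commutative and
bisymmetric. For all $A$ and $B$ in $\MM(\XX)$,
\begin{equation}
\label{e:pass}
A\odot B\subset\Big\{\frac{a+b}2\;\Big|\;a\in A,\ b\in B,\
\text{and either }a=b\text{ or }c(a-b)<0\Big\}.
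\end{equation}
\end{assumption}

Condition \eqref{e:pass} takes the place of \eqref{e:sand}. The
arithmetic average of two operators combines points $a$ and $b$
with the same first component, and the harmonic average combines
points with the same second component. Both are limiting cases, in
which $c(a-b)=0$. In the language of monotone networks
\cite{Mint60}, $c$ is the power absorbed by a device. Since
\begin{equation}
\label{e:par}
c\Big(\frac{a+b}2\Big)=\frac{c(a)+c(b)}2-\frac{c(a-b)}4,
\end{equation}
\eqref{e:pass} asks that the connection dissipate power unless the
two devices are in the same state. Assumption~\ref{a:3} is in force
up to and including Proposition~\ref{p:line}.

For $z\in\ZZ$, we write $A\sim_zA'$ if, for every $C\in\MM(\XX)$,
$z\in A\odot C\Leftrightarrow z\in A'\odot C$. This is an
equivalence relation.

\begin{lemma}
\label{l:op}
Let $A,A',B\in\MM(\XX)$ and let $z,z'\in\ZZ$. Then the following
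hold:
\begin{enumerate}
\item
\label{l:opi}
Any two of the inclusions $z\in A$, $z\in B$, and $z\in A\odot B$
imply the third. In particular, $A\odot A=A$.
\item
\label{l:opii}
$z\in A\odot(2z-A)$.
\item
\label{l:opiii}
$z\in(A\odot B)\cap(A'\odot B)$ $\Rightarrow$ $A\sim_zA'$
$\Rightarrow$ $A\cap A'\neq\varnothing$.
\item
\label{l:opiv}
Let $\Lambda\in\MM(\XX)$ be a vector subspace of $\ZZ$ and set
$\Lambda_z=z+\Lambda$. Then
$\Lambda_z\odot\Lambda_{z'}=\Lambda_{(z+z')/2}$. If
$A\boxplus\Lambda=\ZZ$, then $(\Lambda_z\odot A)\boxplus\Lambda=\ZZ$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:opi}: Let $z\in A\cap B$. Applying \eqref{e:par} to $a-z$
and $b-z$ shows that $c(\cdot-z)\geq0$ on $A\odot B$, so
$z\in A\odot B$ by maximality. Next, let $z\in A\cap(A\odot B)$ and
write $z=(a+b)/2$ as in \eqref{e:pass}. Then
$c(a-b)=4c(a-z)\geq0$, whence $a=b=z$.

\ref{l:opii}: Every point of $A\odot(2z-A)$ has the form
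$z+(a-a')/2$ with $a$ and $a'$ in $A$. We conclude by maximality.

\ref{l:opiii}: The first implication follows from \ref{l:opi} and
the identity
$(A\odot C)\odot(A'\odot B)=(A'\odot C)\odot(A\odot B)$. If
$A\sim_zA'$, then $z\in A'\odot(2z-A)$ by \ref{l:opii}. So
$z=(a'+2z-a)/2$ for some $a\in A$ and $a'\in A'$, and $a=a'$.

\ref{l:opiv}: The identity follows from \eqref{e:pass} and
maximality. Now let $a\in A$. By \ref{l:opi} and \eqref{e:bis},
\[
a\in\Lambda_a\odot(\Lambda_a\odot A)
=(\Lambda_{2a-z}\odot\Lambda_z)\odot(\Lambda_a\odot A)
=\Lambda_{(3a-z)/2}\odot(\Lambda_z\odot A).
\]
Hence \eqref{e:pass} gives
$(a+z)/2+\Lambda\subset(\Lambda_z\odot A)\boxplus\Lambda$. If
$A\boxplus\Lambda=\ZZ$, the sets on the left cover $\ZZ$.
\end{proof}

The core of the argument is the next result. Its proof determines
$\odot$ on operators whose domain lies in a line, where an order is
available, and then uses these operators to test an arbitrary one.

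\begin{proposition}
\label{p:line}
Let $w\in\XX$ and $0\neq e\in\XX$. There exists an additive map
$\kappa\colon\XX\to\RR$ such that $\kappa(e)>0$ and, for all
$A\in\MM(\XX)$, $d\in\XX$, $t\in\RR$, and $u,v\in\XX^*$,
\begin{equation}
\label{e:line}
\begin{cases}
(w-d,u)\in N_{w-2d}\odot A\\
(w+te,v)\in A
\end{cases}
\quad\Rightarrow\quad t\big(\pair{e}{v-u}+\kappa(d)\big)\geq0.
\end{equation}
\end{proposition}
\begin{proof}
Set $\pi\colon\ZZ\to\XX\times\RR\colon(x,u)\mapsto(x,\pair{e}{u})$.
A \emph{plane} is a set $\{(x_0+te,s)\mid(t,s)\in\RR^2\}$, drawn
with abscissa $t$ and ordinate $s$. A \emph{curve} is a maximally
monotone subset of a plane. If $\pi z$ and $\pi z'$ lie in one
plane, then $c(z-z')=(t-t')(s-s')$. The preimage of a curve under
$\pi$ is invariant under $\{0\}\times\{e\}^\perp$, so it is not
monotonically related to any point that $\pi$ maps outside its
plane. Hence the preimages of curves are exactly the elements of
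$\MM(\XX)$ whose domain lies in a line of direction $e$, and we
identify the two. By \eqref{e:pass}, the mean of two curves is a
curve, located in the plane midway between theirs. For
$p\in\XX\times\RR$, we write $A\sim_pA'$ if $A\sim_zA'$ whenever
$\pi z=p$. By Lemma~\ref{l:op}\ref{l:opiii}, two curves are so
related as soon as $p\in(A\odot B)\cap(A'\odot B)$ for one curve
$B$.

In Minty's parametrization \cite{Mint62}, the curves $A$ of a plane
are the graphs $s-t=\varphi_A(s+t)$ of the nonexpansive functions
$\varphi_A\colon\RR\to\RR$. They form a lattice under the pointwise
order of these functions. For a point $p$ of the plane with
coordinates $(t,s)$, let $\sg_pA\in\{-1,0,1\}$ be the sign of
$\varphi_A(s+t)-s+t$. It is $0$ if $p\in A$, it is $1$ if $A$ meets
the open northwest quadrant of $p$, and it is $-1$ if $A$ meets the
open southeast quadrant of $p$.

\emph{Step 1: $\odot$ preserves the order of curves.} Let $A$ and
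$B$ be curves of one plane. By \eqref{e:pass}, $\sg_pA=-\sg_pB$ at
every $p\in A\odot B$. So $\varphi_{A\odot B}$ equals $\varphi_A$
where $\varphi_A=\varphi_B$, and it lies strictly between these
functions elsewhere. In particular,
\begin{equation}
\label{e:sign}
p\in A\quad\Rightarrow\quad\sg_p(A\odot B)=\sg_pB.
\end{equation}
Now let $A\leq A'$, let $B$ be a curve of any plane, let
$p\in A\odot B$, and set $C=2p-A$. The points of $A'\odot C$ have
the form $p+(a'-a)/2$ with $a\in A$ and $a'\in A'$, and $a'$ is
never in the open southeast quadrant of $a$. Hence
$\sg_p(A'\odot C)\geq0$. Since $p$ lies in $A\odot B$ and in
$A\odot C$, the identity
$(A\odot C)\odot(A'\odot B)=(A\odot B)\odot(A'\odot C)$ and
\eqref{e:sign} give $\sg_p(A'\odot B)=\sg_p(A'\odot C)\geq0$. Thus
$A\odot B\leq A'\odot B$.

\emph{Step 2: The mean of a vertical and a horizontal line.} Let
$N_p$ and $H_p$ be the vertical and the horizontal line through $p$
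in its plane, so that $N_{(x,s)}$ is the operator $N_x$. Set
$G_p=N_p\odot H_p$. By Lemma~\ref{l:op} and \eqref{e:bis},
$p\in G_p$ and, for all $p$ and $p'$ in $\XX\times\RR$ with
midpoint $m$,
\begin{equation}
\label{e:NHG}
N_p\odot N_{p'}=N_m,\quad H_p\odot H_{p'}=H_m,\quad\text{and}\quad
G_p\odot G_{p'}=G_m.
\end{equation}
We claim that, in each plane, the $G_p$ are straight lines with a
common slope $k\in\RPP$.

Fix a plane and, for a point $r$ in it, set
$U_r=\{p\mid\sg_rG_p=1\}$. By Step~1 and \eqref{e:NHG}, $U_r$ and
its complement are midpoint convex. They contain the open northwest
and southeast quadrants of $r$, respectively. The interior of a
midpoint convex set is convex and, if nonempty, dense in that set.
Separating the two interiors, we obtain a line $\Delta_r$ through
$r$ such that $U_r$ and its complement lie in opposite closed
half-planes bounded by $\Delta_r$. If $r'$ is in the open northwest
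quadrant of $r$, then $U_{r'}\subset U_r$, which forces
$\Delta_{r'}$ to be parallel to $\Delta_r$. Any two points have a
common such $r'$, so all the lines $\Delta_r$ are parallel. Now let
$r\in G_p$. Then $p\notin U_r$, whereas $p\in U_{r''}$ for every
$r''$ in the open southeast quadrant of $r$. Letting $r''\to r$
gives $p\in\Delta_r$, that is, $r\in\Delta_p$. Hence
$G_p=\Delta_p$. Finally, Lemma~\ref{l:op}\ref{l:opi} rules out
$G_p=H_p$ and $G_p=N_p$.

\emph{Step 3: Splicing.} Let $A$ and $A'$ be curves through a point
$m$ which coincide in the closed southwest quadrant of $m$, and let
$r$ be in that quadrant. We claim that $A\sim_rA'$. Write a point
of $A'\odot(2r-A)$ as $r+(a'-a)/2$ according to \eqref{e:pass}.
Then $a+a'-2r$ is zero or has coordinates of strictly opposite
signs. So $a$ and $a'$ cannot both be points other than $m$ of the
closed northeast quadrant of $m$. One of them therefore lies on
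both curves, and $c(a'-a)\geq0$. By maximality,
$r\in A'\odot(2r-A)$, and the claim follows from
Lemma~\ref{l:op}\ref{l:opii}--\ref{l:opiii}. The same holds with
the two quadrants exchanged.

Set $Q_m=N_m\vee H_m$, the largest curve through $m$. The pair
$(N_m\vee G_m,G_m\vee H_m)$ coincides with $(G_m,Q_m)$ southwest of
$m$ and with $(Q_m,G_m)$ northeast of $m$. The means of these pairs
pass through $m$, so they lie in the union of the two quadrants.
Hence
\begin{equation}
\label{e:splice}
(N_m\vee G_m)\odot(G_m\vee H_m)=G_m\odot Q_m.
\end{equation}

\emph{Step 4: Locality.} Let $p$ and $p'$ be points of
$\XX\times\RR$ with midpoint $m$. We show that
\begin{equation}
\label{e:leaf}
N_{p'}\odot H_p=N_p\odot H_{p'}=G_m\quad\Rightarrow\quad
\text{all the curves through $m$ are related by $\sim_p$}.
\end{equation}
By Step~1, $N_{p'}\odot Q_p\geq N_m\vee G_m$ and
$H_{p'}\odot Q_p\geq G_m\vee H_m$. Let $A$ be a curve through $m$.
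Then \eqref{e:splice} gives
\[
G_{p'}\odot Q_p=(N_{p'}\odot Q_p)\odot(H_{p'}\odot Q_p)
\geq G_m\odot Q_m\geq G_m\odot A.
\]
Set $n=2p-m$ and take the mean of both ends with $G_n$. Writing
$G_n=G_{2p-p'}\odot G_p$ on the left and $G_n=G_n\odot G_n$ on the
right, and using \eqref{e:bis} and \eqref{e:NHG}, we get
\[
G_p\odot(G_p\odot Q_p)\geq G_p\odot(G_n\odot A).
\]
The left-hand side contains $p$, so \eqref{e:sign} yields
$\sg_p(G_n\odot A)\leq0$. The same argument with $\wedge$ in place
of $\vee$ yields $\sg_p(G_n\odot A)\geq0$. Thus $p\in G_n\odot A$
for every curve $A$ through $m$, which proves \eqref{e:leaf}.

\emph{Step 5: Construction of $\kappa$.} Consider the plane through
$(w,0)$, and let $k$ be its slope from Step~2. The premise of
\eqref{e:leaf} holds whenever $p$ and $m$ lie on a line of slope
$-k$ in this plane. If, moreover, $A$ and $B$ are curves such that
$m\in A$ and $2p-m\in B$, then $A\sim_p2p-B$, and so
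$p\in A\odot B$ by Lemma~\ref{l:op}\ref{l:opii}. Denote by
$J_A(\xi)$ the abscissa of the unique point of $A$ on the line
$s+kt=\xi$. Then $J_A$ is $k^{-1}$-Lipschitzian, and we have just
shown that
\begin{equation}
\label{e:J}
J_{A\odot B}=\frac{J_A+J_B}2.
\end{equation}
For $(d,s)\in\XX\times\RR$, the curve
$C(d,s)=N_{w+d}\odot H_{(w-d,s)}$ lies in this plane. By
\eqref{e:bis}, \eqref{e:NHG}, and \eqref{e:J}, the map
$(d,s)\mapsto J_{C(d,s)}$ preserves midpoints. For fixed $\xi$ and
$\xi'$, the difference $J_{C(d,s)}(\xi)-J_{C(d,s)}(\xi')$ is
bounded, hence independent of $(d,s)$ by Lemma~\ref{l:const}. So
$C(d,s)$ is, like $C(0,s)=G_{(w,s)}$, a line of slope $k$. Its
ordinate above $w$ is a midpoint-preserving function of $(d,s)$
which equals $s$ when $d=0$. It thus has the form $s-\kappa(d)$,
where $\kappa$ is additive, and Step~2 gives $\kappa(e)=k$.
Consequently, the premise of \eqref{e:leaf} holds for
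\begin{equation}
\label{e:pmp}
m=(w,s),\quad p=\big(w-d,s+\kappa(d)\big),\quad\text{and}\quad
p'=\big(w+d,s-\kappa(d)\big).
\end{equation}

\emph{Step 6: Arbitrary operators.} Let $A\in\MM(\XX)$ and
$z=(w-d,u)\in N_{w-2d}\odot A$. Since also
$z\in N_{w-2d}\odot N_w$, we have $A\sim_zN_w$. Take
$s=\pair{e}{u}-\kappa(d)$ in \eqref{e:pmp}, so that $p=\pi z$. As
$N_w$ is a curve through $m$, \eqref{e:leaf} and
Lemma~\ref{l:op}\ref{l:opiii} show that $\pi(A)$ meets every curve
through $m$. The part of $\pi(A)$ that lies in the plane of $m$ is
monotone, so it is contained in a curve $\overline A$. If
$m\notin\overline A$, then adding a suitable nonzero constant to
$\varphi_{\overline A}$ produces a curve through $m$ which misses
$\pi(A)$. Hence $m\in\overline A$, and \eqref{e:line} follows from
the monotonicity of $\overline A$.
\end{proof}

\begin{theorem}
\label{t:op}
The operations that satisfy Assumption~\ref{a:3} are exactly those
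defined by
\begin{equation}
\label{e:rav}
\big(K+(A\odot B)\big)^{-1}=\tfrac12(K+A)^{-1}+\tfrac12(K+B)^{-1},
\end{equation}
where $K\colon\XX\to\XX^*$ is linear and bounded, and
$\inf_{\|x\|=1}\pair{x}{Kx}>0$. In particular, such an operation
exists if and only if $\XX$ has an equivalent Hilbertian norm.
\end{theorem}
\begin{proof}
Let $K$ be as stated. Then $x\mapsto\sqrt{\pair{x}{Kx}}$ is an
equivalent Hilbertian norm. For $A\in\MM(\XX)$, the operator $K+A$
is maximally and strongly monotone, so $(K+A)^{-1}$ is
single-valued and defined on all of $\XX^*$
\cite[Corollary~25.5 and Proposition~22.11]{Livre1}. The operator
$A\odot B$ defined by \eqref{e:rav} consists of the points
$(a+b)/2$ such that $a\in A$, $b\in B$, and $a-b$ lies in the graph
of $-K$. It thus satisfies \eqref{e:pass} and, by \eqref{e:par}, it
is monotone. It is maximal because it meets every translate of the
graph of $-K$. Commutativity and bisymmetry are clear from
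\eqref{e:rav}.

Conversely, let Assumption~\ref{a:3} hold, and write $\kappa_{w,e}$
for the map of Proposition~\ref{p:line}. By
Lemma~\ref{l:op}\ref{l:opiv} with $\Lambda=N_0$, the operator
$N_a\odot A$ has full domain whenever $A$ does. Given $w$ and $d$
in $\XX$, we can therefore choose $u$ such that
$(w-d,u)\in N_{w-2d}\odot O$. Then \eqref{e:line} with $t=\pm1$
gives $\kappa_{w,e}(d)=\pair{e}{u}$ for every $e\neq0$. Hence $u$
is unique, and $K_w\colon d\mapsto u$ is additive. For an arbitrary
$A\in\MM(\XX)$, \eqref{e:line} with $t=1$ and the maximality of $A$
now yield
\begin{equation}
\label{e:track}
(w-d,u)\in N_{w-2d}\odot A\quad\Rightarrow\quad(w,u-K_wd)\in A.
\end{equation}

Next, let $x,w,w'\in\XX$, and set $a=2w'-w$ and $b=2x-w'$. Applying
\eqref{e:track} twice shows that the value of
$N_b\odot(N_a\odot O)$ at $x$ is $K_{w'}(w'-x)+K_w(w-w')$. However,
\[
N_b\odot(N_a\odot O)=(N_{2b}\odot N_0)\odot(N_a\odot O)
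=N_{2x-w/2}\odot(N_0\odot O)
\]
does not depend on $w'$. Comparing with the case $w'=w$, we obtain
$K_{w'}(w'-x)=K_w(w'-x)$. So $K=K_w$ is independent of $w$, and
$\pair{e}{Ke}=\kappa_{w,e}(e)>0$ for $e\neq0$. The graph of $K$ is
$N_0\odot O$, which is maximally monotone and hence closed. An
additive map with a closed graph is linear, and it is bounded by
the closed graph theorem. By \eqref{e:track}, the left-hand side of
\begin{equation}
\label{e:NA}
N_a\odot A=\big\{\big(x,v+K(x-a)\big)\mid(2x-a,v)\in A\big\}
\end{equation}
is contained in the right-hand side, which is monotone. Equality
follows by maximality.

Define $P\colon\XX\to\XX^*$ by
$2\pair{x}{Py}=\pair{x}{Ky}+\pair{y}{Kx}$, and set $S=P-K$. The
operator $S$ is linear, bounded, and skew, so it lies in
$\MM(\XX)$. Moreover, $N_0\boxplus S=\ZZ$ and, by \eqref{e:NA},
$N_0\odot S=2S+K$. Lemma~\ref{l:op}\ref{l:opiv} with $\Lambda=S$
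gives $(2S+K)\boxplus S=\ZZ$. Considering the points $(0,u)$, we
see that $P=S+K$ is surjective. It is also injective, since
$\pair{x}{Px}=\pair{x}{Kx}>0$ for $x\neq0$. Hence $P$ has a bounded
inverse, and the Cauchy--Schwarz inequality
$\|Px\|^2\leq\|P\|\pair{x}{Px}$ shows that
$\inf_{\|x\|=1}\pair{x}{Kx}>0$.

Finally, let $\xi\in\XX^*$, and set $x_1=(K+A)^{-1}\xi$,
$x_2=(K+B)^{-1}\xi$, $x=(x_1+x_2)/2$, and $z=(x,\xi-Kx)$. By
\eqref{e:NA}, $z$ lies in $N_{x_2}\odot A$, in
$N_{x_2}\odot N_{x_1}$, and in $N_{x_1}\odot B$. The first two
inclusions give $A\sim_zN_{x_1}$, and the third then gives
$z\in A\odot B$. This is \eqref{e:rav}.
\end{proof}

\begin{remark}
If $\XX$ is a Hilbert space and $K=\Id/\gamma$, then \eqref{e:rav}
is the resolvent average of \cite{Bart16}. In general, it averages
the warped resolvents $(K+A)^{-1}\circ K$ of \cite{Bui20}. In
contrast to Theorem~\ref{t:banach}, the kernel may have a skew
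part. The strict inequality in \eqref{e:pass} is used in the proof,
and we do not know whether it can be replaced with $c(a-b)\leq0$.
\end{remark}

We close with the operator counterpart of Theorem~\ref{t:main}.
Families are as in Assumption~\ref{a:1}, with $A_k\in\MM(\GG_k)$ in
place of $g_k$, and the resolvent of $A$ is $R_A=(\Id+A)^{-1}$.

\begin{corollary}
\label{c:op}
Suppose that $\agg$ assigns an operator in $\MM(\HH)$ to every
family $(\alpha_k,A_k,L_k)_k$ over every $\HH\in\mathfrak H$, that
it satisfies \textup{\ref{A2}}, and that the following hold:
\begin{enumerate}
\item
\label{c:i}
The aggregate $A\odot B$ of $(1/2,A,\Id)$ and $(1/2,B,\Id)$
satisfies \eqref{e:pass}.
\item
\label{c:ii}
$\agg(1,A,U)=U^*\circ A\circ U$ for every unitary
$U\colon\HH\to\HH$.
\item
\label{c:iii}
If $0\in A_k(L_kx)$ for every $k$, then $x$ is a zero of the
aggregate.
\item
\label{c:iv}
If each $A_k$ is constant with value $v_k$, then the aggregate is
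constant with value $\sum_k\alpha_kL_k^*v_k$.
\end{enumerate}
Then $\agg$ is a resolvent comixture: there exists $\gamma\in\RPP$
such that, for every family,
\[
R_{\gamma\agg(\alpha_k,A_k,L_k)_k}=\Id-\sum_k\alpha_k
L_k^*\circ(\Id-R_{\gamma A_k})\circ L_k.
\]
\end{corollary}
\begin{proof}
As in the proof of Theorem~\ref{t:main}, \ref{A2} gives
\eqref{e:bis} and \eqref{e:hom}, so Theorem~\ref{t:op} applies on
each $\HH\in\mathfrak H$. By \ref{c:ii} and \eqref{e:hom}, the
operator $K=N_0\odot O$ commutes with every unitary operator. Hence
$K=\Id/\gamma_\HH$ for some $\gamma_\HH\in\RPP$. Set
$Y_A=(\Id-R_{\gamma_\HH A})/\gamma_\HH$. Then $Y_A$ is
$\gamma_\HH^{-1}$-Lipschitzian, it has the same zeros as $A$, it
equals $A$ if $A$ is constant, and $Y_{A\odot B}=(Y_A+Y_B)/2$.

Fix a family and $x\in\HH$, and let $B_k$ be the constant operator
with value $-Y_{A_k}(L_kx)$. Then $L_kx$ is a zero of
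$A_k\odot B_k$. By \ref{c:iii}, \ref{c:iv}, and \eqref{e:hom},
\[
Y_{\agg(\alpha_k,A_k,L_k)_k}x=\sum_k\alpha_kL_k^*Y_{A_k}(L_kx).
\]
For a single term $(1,N_0,L)$ in which $L\colon\HH\to\GG$ has norm
$1$, this shows that $L^*\circ L/\gamma_\GG$ is
$\gamma_\HH^{-1}$-Lipschitzian, so $\gamma_\HH\leq\gamma_\GG$. By
symmetry, all the parameters coincide, and the result follows.
\end{proof}

\end{document}
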